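# A SHORT CONVERGENCE PROOF FOR THE SQMP ALGORITHM OF ROBUST SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust simulation judges a policy by its worst expected cost over a family of normal input distributions. Hu, Cao, and Hong (2010) estimate this cost from one sample and search for the worst case by alternating quadratic and log-determinant programs. Their main theorem states that every move improves the objective, that fixed points and cluster points are stationary, and that the iterates converge when there are finitely many stationary points. We give a short, self-contained proof of the whole theorem under its original conditions: the means and inverse covariance matrices range over compact convex sets, and the sampled costs are nonnegative and not all zero. The proof compares each update with the midpoint of the step. The midpoint density is proportional to the geometric mean of the old and new densities, so one identity handles both programs.

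## 1 INTRODUCTION

Climate policies are often compared by simulating a model such as DICE (Nordhaus 2008) with randomly drawn parameters. The distribution of these parameters is itself poorly known. Hu, Cao, and Hong (2010) therefore maximize the expected cost over a set of multivariate normal distributions. They reduce this task to a nonconvex sample problem and propose an iterative method for it, Sequential Quadratic & Maxdet Programs (SQMP). Their Theorem 3, the result announced in their introduction, describes its convergence.

That paper prints no proof, but one can be assembled from general theory. SQMP has the form of an expectation-maximization (EM) algorithm (Dempster, Laird, and Rubin 1977) with conditional maximization steps (Meng and Rubin 1993). One route shows that the subproblems have unique solutions and that limits of solutions are solutions (see, e.g., Zangwill 1969, Meyer 1976, and Razaviyayn, Hong, and Luo 2013). A second route, the shortest we know, shows that the subproblems are uniformly strongly concave and deduces a quadratic gain at each step (see, e.g., Mairal 2013 and Xu and Yin 2013). To give the full theorem, both require a curvature analysis of each program, followed by a general fact about constrained maximizers.

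In this paper we replace those two stages by one observation: the solution of a subproblem is at least as good as the point halfway to it. For normal densities this comparison can be evaluated exactly, and its sign follows from integrating a square. The proof uses no Hessian, eigenvalue bound, uniqueness of solutions, or continuity of a solution map, and it invokes no convergence theorem.

The underlying identity for geometric means is known from the work of Csiszár and Matúš (2003) on log-convex families. The closest estimate for EM is that of Kunstner, Kumar, and Schmidt (2021), who use mirror descent to bound the gain of a joint, moment-matching update by a Kullback-Leibler divergence. Our contribution is the short proof obtained by applying the midpoint identity to the two constrained updates of SQMP.

Section 2 sets out the problem and the algorithm. Section 3 proves the theorem. Section 4 compares the proof with the earlier routes and concludes.

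## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $\mathbb S^d_{++}$ be the set of $d\times d$ positive definite matrices. For $z=(\mu,X)\in\Re^d\times\mathbb S^d_{++}$, write

$$\phi_z(x)=(2\pi)^{-d/2}\exp\left\{-\tfrac12(x-\mu)^TX(x-\mu)+\tfrac12\log\det X\right\}$$

for the normal density with mean $\mu$ and covariance matrix $X^{-1}$. Fix a sample $\xi_1,\ldots,\xi_n$ drawn from a positive density $f$. Let $c(\xi_j)$ be the simulated costs, and put $b_j=c(\xi_j)/(nf(\xi_j))$. Problem (9) of Hu, Cao, and Hong (2010) is

$$\max_{z\in\mathscr Z}\ \ \bar g_n(z):=\sum_{j=1}^n b_j\,\phi_z(\xi_j),\qquad \mathscr Z=\mathscr M\times\mathscr X. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1.** *The sets $\mathscr M\subset\Re^d$ and $\mathscr X\subset\mathbb S^d_{++}$ are nonempty, compact and convex. The numbers $b_j$ are nonnegative and not all zero.*

These are the standing conditions of the original paper, except that we do not require $\mathscr X$ to be given by linear matrix inequalities. The condition that some $b_j$ be positive is implicit there, since the updates otherwise divide by zero.

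A point $z=(\mu,X)\in\mathscr Z$ is *stationary* if both partial gradients lie in the corresponding normal cones, that is, if

$$\nabla_\mu\bar g_n(z)^T(\nu-\mu)\le0\quad\text{and}\quad \mathbf{tr}\big(\nabla_X\bar g_n(z)(Y-X)\big)\le0\qquad\text{for all }(\nu,Y)\in\mathscr Z. \tag{2}$$

### 2.2 Sequential Quadratic & Maxdet Programs

Define the weights $w_j(z)=b_j\phi_z(\xi_j)/\bar g_n(z)$, which are nonnegative and sum to one. They are the normalized products $a_jt_j$ and $a_js_j$ of the original paper, and in terms of them the algorithm reads as follows.

**Algorithm SQMP**

**Step 0.** Choose $(\mu_0,X_0)\in\mathscr Z$ and put $k=0$.

**Step 1.** With $V=\sum_j w_j(\mu_k,X_k)\,\xi_j$, choose $\mu_{k+1}$ to maximize $-\frac12\mu^TX_k\mu+V^TX_k\mu$ over $\mathscr M$.

**Step 2.** With $\Pi=\sum_j w_j(\mu_{k+1},X_k)(\xi_j-\mu_{k+1})(\xi_j-\mu_{k+1})^T$, choose $X_{k+1}$ to maximize $-\mathbf{tr}(\Pi X)+\log\det X$ over $\mathscr X$.

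**Step 3.** If $(\mu_{k+1},X_{k+1})$ is stationary, stop. If not, increase $k$ by one and return to Step 1.

The maximizers exist by compactness. A run that stops ends at a stationary point, and it is an initial segment of a run without the stopping test. It therefore suffices to study infinite runs with the test removed.

### 2.3 A Likelihood-Ratio Reformulation

To treat the two programs together, we list the half-steps in one sequence and record the set searched at each:

$$z_{2k}=(\mu_k,X_k),\quad z_{2k+1}=(\mu_{k+1},X_k),\qquad C_{2k}=\mathscr M\times\{X_k\},\quad C_{2k+1}=\{\mu_{k+1}\}\times\mathscr X.$$

Each $C_i$ is convex and contains $z_i$ and $z_{i+1}$. As is usual for EM, define the smooth function

$$Q(z,y)=\sum_{j=1}^n w_j(z)\log\frac{\phi_y(\xi_j)}{\phi_z(\xi_j)}. \tag{3}$$

Up to additive constants, $Q(z_{2k},(\mu,X_k))$ is the objective of Step 1, and $Q(z_{2k+1},(\mu_{k+1},X))$ is half the objective of Step 2. Hence

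$$Q(z_i,z_{i+1})=\max_{y\in C_i}Q(z_i,y). \tag{4}$$

Jensen's inequality gives

$$Q(z,y)\le\log\sum_{j=1}^n w_j(z)\frac{\phi_y(\xi_j)}{\phi_z(\xi_j)}=\log\frac{\bar g_n(y)}{\bar g_n(z)}, \tag{5}$$

and the chain rule gives

$$\nabla_yQ(z,y)\big|_{y=z}=\sum_{j=1}^n w_j(z)\frac{\nabla_z\phi_z(\xi_j)}{\phi_z(\xi_j)}=\frac{\nabla\bar g_n(z)}{\bar g_n(z)}. \tag{6}$$

## 3 PROOF METHOD

### 3.1 Midpoint Comparison

For $z,y\in\mathscr Z$ with midpoint $m=(z+y)/2$, let

$$D(z,y)=2\log\phi_m(0)-\log\phi_z(0)-\log\phi_y(0).$$

This function is continuous, and $D(z,z)=0$. Call $z$ and $y$ *aligned* if they have the same $\mu$ or the same $X$. Consecutive points $z_i,z_{i+1}$ are aligned, and the aligned pairs form a closed set.

**Proposition 1.** *If $z$ and $y$ are aligned, then $2Q(z,m)=Q(z,y)+D(z,y)$. If in addition $z\ne y$, then $D(z,y)>0$.*

*Proof.* We have $\log\phi_{(\mu,X)}(x)=-\frac12x^TXx+x^TX\mu+\log\phi_{(\mu,X)}(0)$. The first two terms are affine along the segment from $z$ to $y$, because one of $\mu$ and $X$ is constant on it. Therefore

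$$2\log\phi_m(x)-\log\phi_z(x)-\log\phi_y(x)=D(z,y)\qquad\text{for every }x\in\Re^d. \tag{7}$$

Averaging (7) over the points $x=\xi_j$ with weights $w_j(z)$ gives the first claim. Next, write (7) as $e^{-D(z,y)/2}\phi_m=\sqrt{\phi_z\phi_y}$ and integrate over $\Re^d$:

$$e^{-D(z,y)/2}=\int\sqrt{\phi_z\phi_y}=1-\frac12\int\left(\sqrt{\phi_z}-\sqrt{\phi_y}\right)^2. \tag{8}$$

Distinct parameters give distinct normal distributions, so the right side is less than one when $z\neq y$. ∎

Now take $z=z_i$ and $y=z_{i+1}$. Their midpoint $m$ lies in $C_i$, so (4) and Proposition 1 give

$$2Q(z_i,z_{i+1})\ge2Q(z_i,m)=Q(z_i,z_{i+1})+D(z_i,z_{i+1}).$$

Together with (4) and (5), this yields the one estimate that we need:

$$\delta_i:=\log\frac{\bar g_n(z_{i+1})}{\bar g_n(z_i)}\ \ge\ \max_{y\in C_i}Q(z_i,y)\ \ge\ D(z_i,z_{i+1})\ \ge\ 0. \tag{9}$$

### 3.2 Properties of the Algorithm

The following is Theorem 3 of Hu, Cao, and Hong (2010).

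**Theorem 1.** *Under Assumption 1, every run $\{(\mu_k,X_k)\}$ of Algorithm SQMP on Problem (1) has the following properties.*

1. *Every iterate belongs to $\mathscr M\times\mathscr X$.*
2. *The values $\bar g_n(\mu_k,X_k)$ are nondecreasing and converge.*
3. *If $(\mu_{k+1},X_{k+1})$ differs from $(\mu_k,X_k)$, its objective value is strictly larger. If the two coincide, the point is stationary.*
4. *Every cluster point of the run is stationary. If Problem (1) has finitely many stationary points, the run converges to one of them.*

*Proof.* Property 1 holds by construction. By (9), the values $\bar g_n(z_i)$ are nondecreasing. They are positive, and they are bounded because $\mathscr Z$ is compact. This proves property 2 and shows that $\delta_i\to0$. By Proposition 1, $\delta_i>0$ whenever $z_{i+1}\ne z_i$, which proves the first half of property 3.

Any cluster point $(z,y)$ of the pairs $(z_i,z_{i+1})$ is aligned and has $D(z,y)=0$ by (9), so $z=y$. By compactness,

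$$z_{i+1}-z_i\to0. \tag{10}$$

Suppose that $z_{2k}\to z^*=(\mu^*,X^*)$ along a subsequence. By (10), $z_{2k+1}\to z^*$ along the same subsequence. For any $(\nu,Y)\in\mathscr Z$, (9) gives

$$Q\big(z_{2k},(\nu,X_k)\big)\le\delta_{2k},\qquad Q\big(z_{2k+1},(\mu_{k+1},Y)\big)\le\delta_{2k+1}.$$

In the limit, $Q(z^*,\cdot)\le0=Q(z^*,z^*)$ on each of the convex sets $\mathscr M\times\{X^*\}$ and $\{\mu^*\}\times\mathscr X$. The derivatives of $Q(z^*,\cdot)$ at $z^*$ toward $(\nu,X^*)$ and toward $(\mu^*,Y)$ are thus nonpositive. By (6), this is condition (2), so $z^*$ is stationary.

If $z_{2k+2}=z_{2k}$, then the constant sequence at that point is itself a run. Its cluster point is stationary by what we have just shown, which completes property 3.

Finally, suppose that the stationary points are finite in number. There is at least one, since the run has a cluster point. Let $p_k$ be a stationary point nearest to $z_{2k}$. Since $\mathscr Z$ is compact and all cluster points are stationary, $z_{2k}-p_k\to0$. Then (10) gives $p_{k+1}-p_k\to0$. The $p_k$ lie in a finite set, so they are eventually constant, and $z_{2k}$ converges to that constant. ∎

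The two lower bounds in (9) have separate roles. The bound by $D$ forces the steps to vanish, so that both programs are eventually solved near the same point. The bound by $Q$ then shows that neither program can improve a cluster point.

## 4 SIMPLICITY OF THE PROOF

Table 1 lists what each route uses to obtain all four properties. The comparison is with the general arguments cited in Section 1, specialized to SQMP. We have not examined the proofs accompanying the journal version of the original paper (Hu, Cao, and Hong 2012).

Table 1: Ingredients Used Beyond (4)–(6) and Compactness

| Ingredient | Uniqueness route | Strong-concavity route | Section 3 |
|---|---|---|---|
| Mean update | strict concavity | uniform lower eigenvalue bound | identity (7) |
| Covariance update | strict concavity of $\log\det$ | Hessian of $\log\det$ and uniform upper eigenvalue bound | the same identity |
| Fact about maximizers | unique, and preserved under limits | quadratic growth around a constrained maximizer | their definition |

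On the uniqueness route, Theorem 2 of Razaviyayn, Hong, and Luo (2013) gives the stationarity of cluster points. Its proof extracts limits of successive block iterates, shows that they solve the limiting subproblems, and identifies them by uniqueness. Strict improvement and convergence of the whole run must then be added.

On the strong-concavity route, one first verifies that both subproblems have modulus $\kappa=\min\{\lambda,1/(2\Lambda^2)\}$, where $[\lambda,\Lambda]\subset(0,\infty)$ contains the eigenvalues of all matrices in $\mathscr X$. A quadratic-growth lemma, as used by Mairal (2013), then gives $\delta_i\ge\frac\kappa2\|z_{i+1}-z_i\|^2$. The midpoint comparison bypasses both steps and leaves no constant to estimate. Indeed, (8) and $e^{-t}\ge1-t$ give $D(z,y)\ge\int(\sqrt{\phi_z}-\sqrt{\phi_y})^2$, so summing (9) yields

$$\sum_{i=0}^\infty\int\left(\sqrt{\phi_{z_{i+1}}}-\sqrt{\phi_{z_i}}\right)^2\ \le\ \log\frac{\max_{z\in\mathscr Z}\bar g_n(z)}{\bar g_n(z_0)}.$$

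The proximal analysis of EM by Chrétien and Hero (2008) also bounds the gain by a divergence, which here would be the divergence between successive weight vectors. That bound cannot replace (9). When $n=1$, for example, the weights never change even though the iterates may move.

The individual ingredients of our proof are classical. Equations (4)–(6) are the standard EM facts. For aligned points, $D/2$ is the distance of Bhattacharyya (1943), and the first claim of Proposition 1 is the equal-weight case of the geometric-mixture identity used by Csiszár and Matúš (2003). For equal means, (8) is the Gaussian-integral proof that $\log\det$ is concave (see Beckenbach and Bellman 1961), so that fact is proved here in the same line that treats the mean. The passage to the limit in $Q$ follows the usual pattern for surrogate methods (Razaviyayn, Hong, and Luo 2013). The last paragraph of the proof is the finite case of an argument of Ostrowski (1966).

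The saving lies in the ascent estimate. One comparison with a midpoint gives (9) for both programs, and all four properties then follow from compactness and the chain rule.
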